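# Seuils d'approximation exacts pour l'ordonnancement par fenêtres de temps avec une q-coloration donnée

Claude

*Autonomous unpublished manuscript*

**Résumé**

Il s'agit de partitionner un graphe pondéré en stables, chaque stable coûtant le poids de son nœud le plus lourd. Lorsqu'une $q$-coloration est fournie, on connaît un algorithme polynomial de rapport $q^3/(3q^2-3q+1)$. Nous montrons que, si P ≠ NP, ce rapport est optimal pour tout $q\ge2$ fixé. Nous déterminons aussi le meilleur rapport pour tout ensemble de poids et toute borne $k\ge\max\{q,3\}$ sur le nombre de fenêtres. Pour $q\ge5$, les bornes inférieures utilisent un théorème de difficulté prépublié en 2026. Enfin, la version sur les arêtes est fortement NP-difficile dans les arbres, et la version sur les nœuds l'est dans les graphes $P_4$-épars.

# Exact approximation thresholds for time slot scheduling with a given q-coloring

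**Abstract**

In time slot scheduling, or weighted coloring, a node-weighted graph has to be partitioned into stable sets, each of which costs the weight of its heaviest node. When a $q$-coloring is supplied with the graph, a polynomial algorithm with ratio $q^3/(3q^2-3q+1)$ has been known since 2006. We prove that, unless P = NP, this ratio is best possible for every fixed $q\ge2$, even with three distinct weights. This extends the known bound $8/7$ for $q=2$. More generally, we determine the best ratio for every set of allowed weights and every bound $k\ge\max\{q,3\}$ on the number of slots. For $q\ge5$ the lower bounds use the hardness of coloring 3-colorable graphs with constantly many colors, established in 2026 preprints. We also settle two cases left open in the literature: the edge version is strongly NP-hard in trees, and the node version is strongly NP-hard in $P_4$-sparse graphs.

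**Keywords:** Weighted coloring; Max-coloring; Inapproximability; Edge coloring; Batch scheduling.

## 1 Introduction

Let $G=(V,E,w)$ be a graph whose nodes are jobs with positive integer processing times $w(v)$, and whose edges join jobs that cannot run simultaneously. A schedule is a coloring $\mathcal S=(S_1,\dots,S_k)$, that is, a partition of $V$ into stable sets, some of which may be empty. The jobs of $S_i$ share a time slot of length $w(S_i)=\max\{w(v):v\in S_i\}$, with $w(\emptyset)=0$. The problem TSS (time slot scheduling) is to minimize

$$C(\mathcal S)=\sum_i w(S_i).$$

Demange, de Werra, Monnot and Paschos ([5]) studied TSS in several classes of graphs. For bipartite graphs they gave a $4/3$-approximation using at most three slots, a hardness bound of $8/7$, and an exact algorithm for two weights. They also showed that the edge version is NP-hard in cubic bipartite graphs, and that TSS is polynomial in cographs. We examine how far these results can be taken.

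Our main result concerns graphs supplied with a partition into $q$ stable sets, bipartite graphs being the case $q=2$. For every $q\ge2$, every set of allowed weights and every bound $k\ge\max\{q,3\}$ on the number of slots, we find the best ratio attainable in polynomial time if P ≠ NP (Propositions 2 and 3). When neither weights nor slots are restricted, this ratio is

$$\frac{q^3}{3q^2-3q+1},\qquad\text{that is,}\quad \frac87,\ \frac{27}{19},\ \frac{64}{37},\ \dots\quad\text{for } q=2,3,4,\dots \tag{1}$$

The lower bound is a reduction from the problem of distinguishing 3-colorable graphs from graphs that are not $(q+1)$-colorable. The hardness of that problem is published for $q\le4$; for larger $q$ it comes from 2026 preprints (see Section 3.2).

Section 4 draws two consequences for bipartite graphs: it lists the sets of weights that make TSS hard, and shows that $4/3$ is the threshold when only three slots are available. Sections 5 and 6 use a different reduction to prove strong NP-hardness for edge coloring of trees and for node coloring of $P_4$-sparse graphs.

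Weighted coloring was studied earlier by Guan and Zhu ([12]). The bound $8/7$ was matched by algorithms of de Werra et al. ([19]) and of Pemmaraju and Raman ([18]). Escoffier, Monnot and Paschos ([8]) obtained the ratio (1) for all $q$. The best lower bounds that we know of in the weighted coloring literature are $7/6$ for $q=3$, from line graphs of cubic bipartite graphs ([19]), and $4/3$ for $q=4$, from 3-colorability of planar graphs. Unweighted instances cannot give more than $\max\{1,q/3\}$. In hereditary classes where minimum colorings can be computed efficiently, Epstein and Levin ([7]) achieve the ratio $e$; in our setting only one coloring of the whole graph is available.

The complexity of the edge version in trees was left open by Lucarelli, Milis and Paschos ([16]), by Bampis et al. ([3]) and by Lucarelli and Milis ([15]). In [3] it is shown to be NP-hard when the size of the color classes is also bounded. Araújo, Linhares Sales and Sau ([1]) solved TSS in a subclass of the $P_4$-sparse graphs and left the whole class open.

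We write $\chi(G)$ for the chromatic number, $\mathrm{opt}(G)$ for the minimum cost of a coloring, and $\mathrm{opt}_k(G)$ for the minimum cost with at most $k$ colors. For complexity notions and classical NP-complete problems, see Garey and Johnson ([10]).

## 2 General properties

We begin with two standard observations, whose proofs are included for completeness.

**Lemma 1.** *A cheapest coloring with at most two colors, if one exists, can be found in polynomial time.*

**Proof.** Such a coloring exists exactly when $G$ is bipartite. Each connected component then has a unique bipartition, one side being possibly empty. Put a heavier side of each component in $S_1$ and the other side in $S_2$. Every 2-coloring separates the two sides of each component. So its heavier class weighs at least $w(S_1)$ and its lighter class at least $w(S_2)$. ∎

The rest of this section is needed only in Sections 5 and 6. Suppose that the weights lie in $\{t_1,\dots,t_n\}$, where $t_i=n+1-i$. A *budget* is a nondecreasing sequence $p=(p_1,\dots,p_n)$ of nonnegative integers. We say that $G$ *admits* $p$ if it has a coloring in which, for all $i$, every node of weight $t_i$ receives a color in $\{1,\dots,p_i\}$. A disjoint union admits $p$ if and only if each of its parts does.

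**Lemma 2.** *$\mathrm{opt}(G)$ is the minimum of $p_1+\dots+p_n$ over the budgets admitted by $G$.*

**Proof.** Let $N_i(\mathcal S)$ be the number of classes of weight at least $t_i$. A class of weight $t$ is counted in exactly $t$ of these numbers, so $C(\mathcal S)=\sum_iN_i(\mathcal S)$. Numbering the classes by nonincreasing weight shows that $G$ admits $(N_1(\mathcal S),\dots,N_n(\mathcal S))$.

Conversely, let $\mathcal S$ witness that $G$ admits $p$. A class of weight at least $t_i$ contains a node of weight $t_l$ with $l\le i$, so its index is at most $p_l\le p_i$. Hence $N_i(\mathcal S)\le p_i$ for all $i$. ∎

Call a budget *large* if $p_l\ge2l$ for all $l$. For $1\le i<j\le n$, an *$(i,j)$-switch* is a weighted graph that admits a large budget $p$ if and only if $p_i>2i$ or $p_j>2j$.

**Proposition 1.** *Let $J$ be a graph on $\{1,\dots,n\}$ whose minimum vertex cover has size $\tau(J)$. Let $G$ be the disjoint union of a clique having two nodes of each weight $t_1,\dots,t_n$ and of one $(i,j)$-switch for each edge $[i,j]$ of $J$, $i<j$. Then*

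$$\mathrm{opt}(G)=n(n+1)+\tau(J).$$

**Proof.** The clique admits exactly the large budgets. So $G$ admits $p$ if and only if $p$ is large and $X=\{l:p_l>2l\}$ is a vertex cover of $J$. In that case $\sum_lp_l\ge n(n+1)+|X|$.

Conversely, given a vertex cover $X$, set $p_l=2l+1$ for $l\in X$ and $p_l=2l$ otherwise. This sequence is nondecreasing, is admitted by $G$, and has sum $n(n+1)+|X|$. Lemma 2 completes the proof. ∎

Components that interact only through the weights of the colors are also used by Araújo, Nisse and Pérennes ([2]) for node coloring of forests.

## 3 Approximating time slot scheduling with a given q-coloring

Fix an integer $q\ge2$, a bound $k\ge\max\{q,3\}$ (possibly $k=\infty$) and a nonempty set $T$ of positive integers. An instance of $\mathrm{TSS}[q,k,T]$ is a graph with weights in $T$, together with a partition of its nodes into $q$ stable sets. The goal is a cheapest coloring with at most $k$ colors. The excluded case $q=k=2$ is solved by Lemma 1.

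For $a\ge b\ge c$ put

$$F(a,b,c)=\begin{cases}qa&\text{if }k=q,\\ \min\{qa,\ a+qb\}&\text{if }k=q+1,\\ \min\{qa,\ a+qb,\ a+b+qc\}&\text{if }k\ge q+2,\end{cases}$$

and define

$$\rho(q,k,T)=\max\left\{1,\ \sup_{\substack{a,b,c\in T\\ a\ge b\ge c}}\frac{F(a,b,c)}{a+b+c}\right\}.\tag{2}$$

We shall prove that (2) is the approximation threshold of $\mathrm{TSS}[q,k,T]$.

### 3.1 A positive result

The following algorithm, which we call CUT_COLOR, is the method of [8, 18, 19] with the bound $k$ taken into account. A graph is 0-colorable only if it has no nodes.

1. If $G$ is bipartite, store a cheapest coloring with at most two colors.
2. For each $j=0,\dots,\min\{2,k-q\}$ and each weight $\theta$ occurring in $G$, test whether the nodes heavier than $\theta$ induce a $j$-colorable graph. If they do:
   - (a) color them as cheaply as possible with at most $j$ colors;
   - (b) color the other nodes with $q$ new colors according to the given partition, and store the result.
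3. Output a cheapest stored coloring.

**Proposition 2.** *CUT_COLOR approximates $\mathrm{TSS}[q,k,T]$ within $\rho(q,k,T)$ in polynomial time.*

**Proof.** The running time is polynomial by Lemma 1, and every stored coloring has at most $k$ colors. Consider an optimal solution whose nonempty classes have weights $w_1\ge w_2\ge\cdots$. If it has at most two classes, step 1 finds an optimal solution.

Otherwise $\mathrm{opt}_k(G)\ge w_1+w_2+w_3$. For each $j$ considered in step 2, take $\theta=w_{j+1}$. The nodes heavier than $\theta$ lie in the first $j$ optimal classes, so a coloring of cost at most $w_1+\dots+w_j+qw_{j+1}$ is stored. The output therefore costs at most $F(w_1,w_2,w_3)$, and $w_1,w_2,w_3\in T$. ∎

This analysis uses only the three heaviest optimal classes, and the algorithm never uses more than $q+2$ slots. We now show that its ratio is nevertheless optimal.

### 3.2 An inapproximability result

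We rely on the following known result, with $\ell=q+1$.

**Theorem A.** *For every fixed integer $\ell\ge3$, it is NP-hard to distinguish graphs $H$ with $\chi(H)\le3$ from graphs $H$ with $\chi(H)>\ell$.*

The case $\ell=3$ is classical ([10]). The case $\ell=4$ is due to Khanna, Linial and Safra ([14]), and $\ell=5$ to Barto et al. ([4]). The general statement was obtained by Fei, Minzer and Wang ([9, Corollary 1.7]), through a reduction of Guruswami and Sandeep ([13]). It also follows from the main theorem of [17].

**Proposition 3.** *For every $\rho'$ with $1\le\rho'<\rho(q,k,T)$, it is NP-hard to approximate $\mathrm{TSS}[q,k,T]$ within $\rho'$, even on instances with at most three distinct weights.*

Fix $a\ge b\ge c$ in $T$. From a graph $H$ we first construct a weighted graph $H^+$.

- Add two adjacent nodes $z_1,z_2$.
- For every node $x$ of $H$ and every pair $\{i,j\}\subset\{1,2,3\}$ with $i\neq j$, add two nodes $x_{ij},x_{ji}$ forming a triangle with $x$.
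- Join $x_{12},x_{13}$ to $z_1$, and join $x_{21},x_{23}$ to $z_2$.
- Give weight $a$ to $z_1$, weight $b$ to $z_2$ and to all nodes $x_{31},x_{32}$, and weight $c$ to all other nodes.

The intention is that $x_{ij}$ should avoid color $i$. This is enforced by an edge when $i=1,2$, and by the weight when $i=3$.

Now let $G=H^+\times K_q$. Its nodes are the pairs $(v,s)$ with $v\in V(H^+)$ and $s\in\{1,\dots,q\}$, and $(v,s)$ has the weight of $v$. Nodes $(u,s)$ and $(v,t)$ are adjacent when $[u,v]$ is an edge of $H^+$ and $s\ne t$. The second coordinate gives the required partition into $q$ stable sets. The graph $G$ has $q(7|V(H)|+2)$ nodes.

**Lemma 3.** *If $\chi(H)\le3$, then $G$ has a 3-coloring of cost at most $a+b+c$.*

**Proof.** Color $H$ with $1,2,3$, and give color $i$ to $z_i$ for $i=1,2$. Consider a triangle $x,x_{ij},x_{ji}$ in which $x$ has color $\gamma$. Exchanging $i$ and $j$ if necessary, assume $j\ne\gamma$. Give color $j$ to $x_{ij}$, and give $x_{ji}$ the color outside $\{\gamma,j\}$. Then $x_{ij}$ avoids $i$ and $x_{ji}$ avoids $j$, so we obtain a coloring of $H^+$.

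Color 2 does not contain $z_1$. Color 3 contains none of $z_1,z_2,x_{31},x_{32}$. The three colors thus have weights at most $a$, $b$ and $c$. Finally, give each node $(v,s)$ the color of $v$. ∎

For the other direction we read a coloring of $G$ as assigning a function to each node of $H^+$. This view of colorings of products is classical; see Greenwell and Lovász ([11]) and El-Zahar and Sauer ([6]).

**Lemma 4.** *Suppose $\chi(H)>q+1$, and let a coloring of $G$ have $m$ nonempty classes. Then at least one of the following holds:*

- *(i) at least $q$ classes have weight $a$;*
- *(ii) at least $q+1$ classes have weight at least $b$;*
- *(iii) $m\ge q+2$.*

**Proof.** Suppose that all three fail. Since $m\le q+1$, we may add empty classes and number the colors $1,\dots,q+1$ by nonincreasing weight. As (i) fails, nodes of weight $a$ receive colors in $\{1,\dots,q-1\}$. As (ii) fails, no node of weight at least $b$ receives color $q+1$.

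For $v\in V(H^+)$, let $f_v(s)$ be the color of $(v,s)$. We shall use the following fact.

> (∗) If $[u,v]$ is an edge of $H^+$ and $f_u$ takes a value $\gamma$ at least twice, then $f_v$ omits $\gamma$.

Indeed, if $s\ne s'$, then every node $(v,t)$ is adjacent to $(u,s)$ or to $(u,s')$.

*Three forbidden colors.* The function $f_{z_1}$ has $q$ arguments and takes values in $\{1,\dots,q-1\}$. It therefore repeats some value $\gamma_1\le q-1$. The function $f_{z_2}$ omits $\gamma_1$ by (∗), and omits $q+1$ because $z_2$ has weight $b$. It thus takes at most $q-1$ values, and repeats some $\gamma_2\notin\{\gamma_1,q+1\}$.

Set $\gamma_3=q+1$. The colors $\gamma_1,\gamma_2,\gamma_3$ are distinct, and

$$f_{x_{ij}}\text{ omits }\gamma_i\quad\text{for all }x\in V(H)\text{ and }i\ne j.\tag{3}$$

For $i=1,2$ this follows from (∗) applied to the edge $[z_i,x_{ij}]$. For $i=3$ it holds because $x_{3j}$ has weight $b$.

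*An injective function.* Suppose that $f_x$ repeats a value for every $x\in V(H)$. By (∗), assigning such a value to each $x$ gives a $(q+1)$-coloring of $H$, contrary to the hypothesis. So $f_x$ is injective for some $x\in V(H)$. It omits exactly one color, say $h$.

*The contradiction.* At least two of $\gamma_1,\gamma_2,\gamma_3$, say $\gamma_i$ and $\gamma_j$, differ from $h$. Write $\gamma_i=f_x(s)$ and $\gamma_j=f_x(t)$; then $s\ne t$.

The node $(x_{ij},s)$ is adjacent to all $(x,s')$ with $s'\ne s$, and these nodes carry every color except $\gamma_i$ and $h$. By (3), the color of $(x_{ij},s)$ is $h$. In the same way, the color of $(x_{ji},t)$ is $h$. But these two nodes are adjacent, since $[x_{ij},x_{ji}]$ is an edge of $H^+$ and $s\ne t$. ∎

**Proof of Proposition 3.** Choose $a\ge b\ge c$ in $T$ with $F(a,b,c)>\rho'(a+b+c)$. These are constants, so $G$ is constructed from $H$ in polynomial time.

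If $\chi(H)\le3$, then $\mathrm{opt}_k(G)\le a+b+c$ by Lemma 3, since $k\ge3$.

Suppose that $\chi(H)>q+1$. In any coloring of $G$ the heaviest class has weight $a$. The second heaviest has weight at least $b$, because $(z_1,1)$ and $(z_2,2)$ are adjacent. Every nonempty class has weight at least $c$. Cases (i), (ii) and (iii) of Lemma 4 therefore force a cost of at least

$$qa,\qquad a+qb,\qquad a+b+qc,$$

respectively. With at most $k$ colors, case (ii) requires $k\ge q+1$ and case (iii) requires $k\ge q+2$. Hence $\mathrm{opt}_k(G)\ge F(a,b,c)$.

A $\rho'$-approximation thus costs less than $F(a,b,c)$ if $\chi(H)\le3$, and at least $F(a,b,c)$ if $\chi(H)>q+1$. Theorem A with $\ell=q+1$ concludes the proof. ∎

**Remark 1.** A result such as Theorem A cannot be avoided. For $q\ge4$ and $T=\{1\}$ the threshold is $q/3$. A polynomial algorithm coloring 3-colorable graphs with $q-1$ colors, combined with Lemma 1 and the given partition, would achieve the smaller ratio $\max\{(q-1)/3,\,q/4\}$.

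### 3.3 The values of the threshold

**Proposition 4.** *Fix $q\ge2$ and $k\ge\max\{q,3\}$. For graphs with a given $q$-coloring and at most $r$ distinct weights, TSS with at most $k$ slots is approximable in polynomial time within the ratio below. Unless P = NP, it is not approximable within any smaller constant. The last column also applies when the number of weights is unrestricted.*

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $k=q$ | $q/3$ | $q$ | $q$ |
| $k=q+1$ | $\max\{1,q/3\}$ | $q/2$ | $q^2/(2q-1)$ |
| $k\ge q+2$ | $\max\{1,q/3\}$ | $q^2/(3q-2)$ | $q^3/(3q^2-3q+1)$ |

**Proof.** CUT_COLOR does not depend on $T$. By Propositions 2 and 3, it suffices to find the supremum of $R=F(a,b,c)/(a+b+c)$ over the triples $a\ge b\ge c$ with at most $r$ distinct values. For $r=1$ we have $R=q/3$. In the other cases we bound the minimum defining $F$ by a weighted average of its terms. Below, $N$ tends to infinity.

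*Case $k=q$.* Clearly $R\le q$, and the triples $(N,1,1)$ approach this value.

*Case $k\ge q+1$, $r=2$.* Either $b=c$ or $a=b$. If $b=c$, the identity

$$(q-2)\,qa+2q\,(a+qb)=q^2(a+2b)$$

gives $R\le q^2/(3q-2)$, with equality at $(q,q-1,q-1)$. If $a=b$ and $k\ge q+2$, the same bound follows from

$$(2q-2)\,qa+q\,(2a+qc)=q^2(2a+c).$$

If $a=b$ and $k=q+1$, then $R=qa/(2a+c)$. Its supremum is $q/2$, which is at least $q^2/(3q-2)$.

*Case $k=q+1$, $r\ge3$.* The identity $(q-1)\,qa+q\,(a+qb)=q^2(a+b)$ gives $R\le q^2/(2q-1)$. The triples $(qN,(q-1)N,1)$ approach this value.

*Case $k\ge q+2$, $r\ge3$.* We have

$$(q-1)^2\,qa+q(q-1)\,(a+qb)+q^2\,(a+b+qc)=q^3(a+b+c),$$

and the three multipliers sum to $3q^2-3q+1$. So $R\le q^3/(3q^2-3q+1)$. Equality holds at $(q^2,\,q(q-1),\,(q-1)^2)$, where all three terms of $F$ equal $q^3$. ∎

**Example 1.** Take $q=3$ and the weights $9,6,4$. If $H$ is 3-colorable, $G$ has a schedule of length at most $9+6+4=19$. If $H$ is not 4-colorable, every schedule has slots of lengths at least $(9,9,9)$, or $(9,6,6,6)$, or $(9,6,4,4,4)$. Each of these sums to $27$.

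**Remark 2.** When the number of weights is unrestricted, the last column remains valid even if the given coloring is promised to be minimum. Multiply the weights of $G$ by $N$ and add a disjoint clique of $q$ nodes of weight 1. The chromatic number is then $q$. The two cases of the reduction give an optimum of at most $N(a+b+c)+q$ and at least $N\,F(a,b,c)$, and $N$ can be any large constant.

## 4 The bipartite case

For $q=2$ the partition can be computed from the graph, and Theorem A is just the NP-hardness of 3-coloring. The lower bounds in this case can also be obtained by changing the weights in the reduction of [5, Proposition 6], from which we took the idea of using weights to prescribe colors.

It is shown in [5] that the bipartite problem is polynomial with two weights and NP-hard with the weights $1,2,4$. The exact boundary is as follows.

**Corollary 1.** *Let $T$ be a nonempty set of positive integers and let $3\le k\le\infty$. In bipartite graphs with weights in $T$, TSS with at most $k$ slots is NP-hard if $T$ contains $a>b>c$ with $a>b+c$. Otherwise it is polynomial.*

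**Proof.** We always have $a+b+2c>a+b+c$. So for $q=2$, the inequality $F(a,b,c)>a+b+c$ is equivalent to $2a>a+b+c$ together with $a+2b>a+b+c$. These say that $a>b+c$ and $b>c$. If $T$ contains such a triple, apply Proposition 3 with $\rho'=1$. If not, $\rho(2,k,T)=1$ and CUT_COLOR is exact. ∎

For instance, the problem is polynomial for $T=\{1,2,3\}$, and whenever the largest weight is at most twice the smallest.

**Corollary 2.** *Unless P = NP, TSS in bipartite graphs with at most three slots is not approximable in polynomial time within $4/3-\epsilon$ for any $\epsilon>0$.*

**Proof.** Take $q=2$ and $k=r=3$ in Proposition 4. ∎

Algorithm BIP_WCOLOR of [5] uses at most three colors and has ratio $4/3$. It is therefore optimal for three slots, and its later improvement to $8/7$ required a fourth.

## 5 The edge coloring model in trees

In the edge version, ETSS, the weights are on the edges and the color classes are matchings. This is TSS in the line graph, so Section 2 applies. Our switch is a modification of the tree used in [5, Remark 9] to show that an optimal edge coloring may need many colors.

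**Proposition 5.** *ETSS is strongly NP-hard in trees, even in trees of diameter at most 8.*

**Proof.** We reduce from Vertex Cover ([10]). Let $J$ have node set $\{1,\dots,n\}$ and $m$ edges. Adding isolated nodes, we may assume that $n>m$.

For $i<j$, define a tree $D_{ij}$ as follows. A center $y_0$ is joined to nodes $y_1,\dots,y_{2j}$ by edges of weight $t_j$. For each $s$ with $2i\le s\le2j$, attach to $y_s$ exactly $2i$ pendant edges of weight $t_i$, which we call heavy. We claim that the line graph of $D_{ij}$ is an $(i,j)$-switch. Let $p$ be a large budget.

- If $p_i=2i$ and $p_j=2j$, the heavy edges at each $y_s$ with $s\ge2i$ use all the colors $1,\dots,2i$. The corresponding $2j-2i+1$ edges $[y_0,y_s]$ then need distinct colors in $\{2i+1,\dots,2j\}$, which is impossible.
- If $p_i>2i$, give color $s$ to $[y_0,y_s]$. Give the heavy edges at $y_s$ distinct colors from $\{1,\dots,2i+1\}\setminus\{s\}$.
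- If $p_j>2j$, give the heavy edges at each $y_s$ the colors $1,\dots,2i$. Give $[y_0,y_s]$ color $s$ if $s<2i$, and color $s+1$ otherwise.

This proves the claim. Now form a forest from one $D_{ij}$ for each edge $[i,j]$ of $J$, together with a star having two edges of each weight $t_1,\dots,t_n$. By Proposition 1, its optimal cost is $n(n+1)+\tau(J)$.

To obtain a tree, add a root. Join it by edges of weight $t_n=1$ to one leaf of the star and to the leaf $y_1$ of each $D_{ij}$. Every node is within distance 4 of the root.

Each new edge is adjacent to $m+1$ other edges, while every budget admitted by the forest has $p_n\ge2n\ge m+2$. The new edges can therefore be colored greedily within any such budget. So the tree and the forest admit the same budgets, and by Lemma 2 they have the same optimal cost. The tree has polynomial size and all its weights are at most $n$. ∎

## 6 Cographs

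Cographs, the graphs with no induced path $P_4$ on four nodes, are generated from single nodes by disjoint union and join. TSS is polynomial in cographs ([5, Proposition 21]), and Remark 13 of [5] notes that the property behind this algorithm already fails for a weighted $P_4$. We show that allowing $P_4$ as a further building block makes the problem itself hard. A node is *universal* if it is adjacent to all other nodes.

**Proposition 6.** *Let $\mathcal G$ be a class of graphs closed under induced subgraphs, disjoint union and addition of a universal node. If $\mathcal G$ contains only cographs, TSS is polynomial in $\mathcal G$. Otherwise TSS is strongly NP-hard in $\mathcal G$.*

**Proof.** The first assertion is the result of [5] just quoted. Otherwise $\mathcal G$ contains $P_4$. It then contains all cliques, as well as $P_4$ with any number of universal nodes added.

For $1\le i<j\le n$, take an induced path $v_1v_2v_3v_4$ with $w(v_1)=w(v_4)=t_i$ and $w(v_2)=w(v_3)=t_j$. Join it completely to a clique $A\cup B$, where $A$ has $2i-1$ nodes of weight $t_i$ and $B$ has $2j-2i-1$ nodes of weight $t_j$. We check that this is an $(i,j)$-switch. Let $p$ be a large budget.

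- If $p_i=2i$ and $p_j=2j$, then $A$ leaves only one of the colors $1,\dots,2i$, so $v_1$ and $v_4$ share a color. The clique $A\cup B$ leaves only two of the colors $1,\dots,2j$ for the path, so $v_1$ and $v_4$ have different colors. This is a contradiction.
- If $p_i>2i$, color $A$ with $1,\dots,2i-1$, the path alternately with $2i$ and $2i+1$, and $B$ with $2i+2,\dots,2j$.
- If $p_j>2j$, color $A$ with $1,\dots,2i-1$, both $v_1$ and $v_4$ with $2i$, and $B\cup\{v_2,v_3\}$ with $2i+1,\dots,2j+1$.

With these switches, the graph of Proposition 1 belongs to $\mathcal G$, has polynomial size, and has weights at most $n$. Its optimal cost determines $\tau(J)$. ∎

A graph is *$P_4$-reducible* if each node lies in at most one induced $P_4$. It is *$P_4$-sparse* if any five nodes contain at most one induced $P_4$.

**Corollary 3.** *TSS is strongly NP-hard in $P_4$-reducible graphs, and hence in $P_4$-sparse graphs.*

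**Proof.** In the graphs constructed above, each component is a clique or a $P_4$ joined to a clique. A node that is universal in its component lies in no induced $P_4$. So each component contains at most one induced $P_4$. ∎

## References

[1] J. Araújo, C. Linhares Sales and I. Sau. Weighted coloring on $P_4$-sparse graphs. *Journées Doctorales en Informatique et Réseaux*, 2010.

[2] J. Araújo, N. Nisse and S. Pérennes. Weighted coloring in trees. *SIAM J. Discrete Math.* 28 (2014), 2029–2041.

[3] E. Bampis, A. Kononov, G. Lucarelli and I. Milis. Bounded max-colorings of graphs. arXiv:0904.1705.

[4] L. Barto, J. Bulín, A. Krokhin and J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68(4) (2021).

[5] M. Demange, D. de Werra, J. Monnot and V. Th. Paschos. Time slot scheduling of compatible jobs. *J. Scheduling* 10 (2007), 111–127. Statement numbers refer to the report version.

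[6] M. El-Zahar and N. Sauer. The chromatic number of the product of two 4-chromatic graphs is 4. *Combinatorica* 5 (1985), 121–126.

[7] L. Epstein and A. Levin. On the max coloring problem. *Theoret. Comput. Sci.* 462 (2012), 23–38.

[8] B. Escoffier, J. Monnot and V. Th. Paschos. Weighted coloring: further complexity and approximability results. *Inform. Process. Lett.* 97 (2006), 98–103.

[9] Fei, Minzer and Wang. Preprint on the 4-to-1 Games Conjecture with perfect completeness, 2026. Cited as reported in [17].

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] D. Greenwell and L. Lovász. Applications of product colouring. *Acta Math. Acad. Sci. Hungar.* 25 (1974), 335–340.

[12] D. J. Guan and X. Zhu. A coloring problem for weighted graphs. *Inform. Process. Lett.* 61 (1997), 77–81.

[13] V. Guruswami and S. Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. *Proc. ICALP*, 2020.

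[14] S. Khanna, N. Linial and S. Safra. On the hardness of approximating the chromatic number. *Combinatorica* 20 (2000), 393–415.

[15] G. Lucarelli and I. Milis. On the approximability of the max edge-coloring problem. Cahier du LAMSADE 301, 2010.

[16] G. Lucarelli, I. Milis and V. Th. Paschos. Max edge coloring of trees. arXiv:0901.4002.

[17] OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, 24 September 2026, github.com/openai/math.

[18] S. V. Pemmaraju and R. Raman. Approximation algorithms for the max-coloring problem. *Proc. ICALP*, 2005, 1064–1075.

[19] D. de Werra, M. Demange, B. Escoffier, J. Monnot and V. Th. Paschos. Weighted coloring on planar, bipartite and split graphs: complexity and approximation. *Discrete Appl. Math.* 157 (2009), 819–832.
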